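\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\cp}{cap}

\title{Concentration for Autoregressive Sequences Beyond the Resolvent:\\ Exact Constants for Chains and Near-Optimal Bounds for General Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

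\begin{document}
\maketitle

\begin{abstract}
Deviation bounds for a score of an autoregressive sequence are governed by an interdependence matrix $H$ and a sensitivity vector $\bc$. The standard variance proxy is $\|\Gamma\bc\|_2^2$, where $\Gamma=(I-H)^{-1}$. Under the same hypotheses we prove a bound that is never larger, and that equals the best possible proxy for Markov chains, for every length, every $\bc$ and all contraction coefficients. In particular, Marton's factor $(1-\alpha)^{-2}$ improves to the optimal $(1+\alpha)/(1-\alpha)$ for all functions with bounded differences. For every $H$ with column sums at most one, we then determine the best proxy up to a factor $\mathcal O(1+\log\|\Gamma\|_1)$. Up to this factor it is $\bc^\top\Sigma\bc$, where $\Sigma_{ij}$ is the probability that two random walks driven by $H$ from $i$ and $j$ meet. The resolvent proxy can be too large by a factor of order $\|\Gamma\|_1$. For causal trees our upper and lower bounds differ by a factor of at most two.
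\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model produces tokens $X_1,\dots,X_N$ one at a time, and an evaluation assigns a single score $f(\bX)$ to the result. The reliability of that score is expressed by a tail bound
\begin{equation}\label{eq:tail}
\PP\bigl(|f(\bX)-\E f(\bX)|\ge t\bigr)\le 2\exp\bigl(-2t^2/V\bigr).
\end{equation}
We ask how small the variance proxy $V$ can be, given the \textbf{sensitivity vector} $\bc$ of $f$ and the \textbf{interdependence matrix} $H$ of the sequence.

For independent tokens the answer is $\|\bc\|_2^2$ \cite{hoeffding,mcdiarmid}. Dependent sequences have been treated by transportation \cite{marton,samson} and by martingales and couplings \cite{rio00,cckr,kram,paulin,krag}. Li \cite[Theorem 3.1]{li} proves \eqref{eq:tail} with
\begin{equation}\label{eq:li}
V=\|\Gamma\bc\|_2^2,\qquad \Gamma=(I-H)^{-1}.
\end{equation}
Bounds of this form, for general coupling matrices, appear in \cite[Theorem 2.9]{paulin} and \cite[Theorem 4.2]{krag}. For stationary kernels with total influence $\alpha<1$, they lead to the factor $(1-\alpha)^{-2}$ of \cite{cgt} and of the recent paper \cite{ad}. Two obstacles separate these results from the optimum.

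The first is \textbf{repeated counting}. Trace the influences on two tokens backwards in time. The quantity $\|\Gamma\bc\|_2^2$ charges the pair at every position that the two traces share. We show that, up to a logarithm, one charge per pair is enough.

The second is \textbf{interleaved memory}. For a Markov chain, grouping the tokens into consecutive blocks of the length of the mixing time recovers the right order \cite{paulin}. For a general $H$, the groups of tokens that fluctuate together overlap and are interleaved in time, so they cannot be revealed one after another.

We address the first obstacle by propagating a tangent line of the exponential function along the Doob martingale. We address the second with an inequality that accepts any fractional cover of the positions. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A uniform improvement.} Theorem~\ref{thm:main}(a) subtracts an explicit sum of squares from \eqref{eq:li}, with no additional hypothesis. The result is exactly optimal for Markov chains, and optimal within a factor of two for causal trees.
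\item \textbf{The best proxy up to a logarithm.} For every $\bc$ and every $H$ with column sums at most one, Theorem~\ref{thm:main}(c) gives upper and lower bounds whose ratio is $\mathcal O(1+\log\|\Gamma\|_1)$.
\item \textbf{Linear dependence on mixing coefficients.} Theorem~\ref{thm:mix} replaces the usual factor $(1+\sum_n\eta_n)^2$ by $1+2\sum_n\eta_n$, for targets that need not be additive.
\end{itemize}

\section{Problem Setup and Preliminaries}
\label{sec:setup}

We use the setting of \cite{li}. Let $\A$ be a finite alphabet and $[N]=\{1,\dots,N\}$. Kernels $p_j(\cdot\mid x)$, defined for all $x\in\A^{j-1}$, give $\bX=(X_1,\dots,X_N)$ the law
\[
\PP(\bX=x)=\prod_{j=1}^Np_j(x_j\mid x_{1:j-1}).
\]
For a nonnegative vector $a$ and $x,y\in\A^k$, put $d_a(x,y)=\sum_{i\le k}a_i\mathbf 1_{\{x_i\ne y_i\}}$. A function $g$ is \emph{$a$-Lipschitz} if $|g(x)-g(y)|\le d_a(x,y)$ for all $x,y$.

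\begin{condition}[Sensitivity and Influence]\label{cond}
The target $f:\A^N\to\R$ is $\bc$-Lipschitz. The matrix $H$ is nonnegative and strictly upper triangular, and
\[
\TV\bigl(p_j(\cdot\mid x),p_j(\cdot\mid y)\bigr)\le\sum_{i<j}H_{ij}\mathbf 1_{\{x_i\ne y_i\}}\qquad(j\in[N],\ x,y\in\A^{j-1}).
\]
\end{condition}

By the triangle inequality, the matrix of single-coordinate influences used in \cite{li} is the smallest such $H$. We write $F_k$ for the Doob martingale, viewed as a function on $\A^k$:
\[
F_N=f,\qquad F_{k-1}(x)=\sum_{y\in\A}p_k(y\mid x)F_k(x,y).
\]

\textbf{The optimal proxy.} We call $V$ a \emph{variance proxy} if
\[
\log\E e^{\theta(f(\bX)-\E f(\bX))}\le\theta^2V/8\qquad\text{for all }\theta\in\R.
\]
This implies \eqref{eq:tail} by Chernoff's bound. It also implies $V\ge4\operatorname{Var}f(\bX)$, by letting $\theta\to0$. Let $V^*(H,\bc)$ be the smallest number that is a variance proxy for all alphabets, kernels and targets satisfying Condition~\ref{cond}.

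\section{The Concentration Framework}
\label{sec:framework}

\subsection{Retention Factors, Capacity and the Meeting Matrix}

Put $w=\Gamma\bc$, so that $w_k=c_k+\sum_{j>k}H_{kj}w_j$. The three objects below depend only on $(H,\bc)$.

\textbf{Retention factors.} Define $s_N,\dots,s_1\in[0,1]$, in this order, by
\begin{equation}\label{eq:s}
s_kw_k=\sum_{j>k}H_{kj}w_j\prod_{k<l<j}s_l,
\end{equation}
with $s_k=1$ if $w_k=0$. The term $j=k+1$ shows that $s_kw_k\ge H_{k,k+1}w_{k+1}$.

\textbf{Capacity.} For $B\subseteq[N]$, define recursively
\[
h_B(j)=\begin{cases}1,&j\in B,\\ \min\bigl\{1,\sum_{i<j}H_{ij}h_B(i)\bigr\},&j\notin B,\end{cases}
\qquad\quad \cp(B)=\sum_jc_jh_B(j).
\]
By induction on $j$, capacity increases with $B$ and $\cp(\{k\})\le w_k$. The \emph{covering cost} is
\begin{equation}\label{eq:C}
\CC=\min\Bigl\{\sum_{B\subseteq[N]}\lambda_B\cp(B)^2:\ \lambda_B\ge0,\ \sum_{B\ni k}\lambda_B\ge1\text{ for all }k\Bigr\}.
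\end{equation}

\textbf{The meeting matrix.} Suppose $\|H\|_1=\max_j\sum_iH_{ij}\le1$. The \emph{backward walk} jumps from $j$ to $i<j$ with probability $H_{ij}$, and stops with the remaining probability. Started at $j$, it visits $k$ with probability $\Gamma_{kj}$ and visits $B$ with probability $h_B(j)$. The expected number of positions it visits is at most
\[
L:=\|\Gamma\|_1\le\min\bigl\{N,(1-\|H\|_1)^{-1}\bigr\}.
\]
Let $\Sigma_{ij}$ be the probability that independent walks from $i$ and $j$ visit a common position. Conditioning on the first step from $j$ shows that this symmetric matrix is determined by
\begin{equation}\label{eq:Sigma}
\Sigma_{jj}=1,\qquad\Sigma_{ij}=\sum_{l<j}H_{lj}\Sigma_{il}\quad(i<j).
\end{equation}
Give the pair of walks from $(i,j)$ the weight $c_ic_j$. Let $m_l$ be the expected total weight of the pairs whose largest common position is $l$. The pairs that both visit $k$ have expected weight $w_k^2$, so the Markov property at $l$ gives
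\begin{equation}\label{eq:m}
\sum_lm_l=\bc^\top\Sigma\bc,\qquad w_k^2=\sum_lm_l\Gamma_{kl}^2.
\end{equation}
Summing the second identity over $k$ yields
\begin{equation}\label{eq:gap}
\bc^\top\Sigma\bc\le\|\Gamma\bc\|_2^2\le L\,\bc^\top\Sigma\bc.
\end{equation}
Thus $\|\Gamma\bc\|_2^2$ counts all meetings, and $\bc^\top\Sigma\bc$ counts only first meetings. Their ratio can be of order $L$: it is at least $L/2$ for a homogeneous Markov chain with a terminal target.

\subsection{The Concentration Theorem}

\begin{theorem}[Concentration Beyond the Resolvent]\label{thm:main}
Under Condition~\ref{cond}, the tail bound \eqref{eq:tail} holds with $V$ equal to any of the following upper bounds on $V^*(H,\bc)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $H$ and $\bc$,
\[
V^*(H,\bc)\le\sum_{k=1}^N(1-s_k^2)w_k^2\le\|\Gamma\bc\|_2^2-\sum_{k<N}H_{k,k+1}^2(\Gamma\bc)_{k+1}^2.
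\]
\item For every $H$ and $\bc$, we have $V^*(H,\bc)\le12\,\CC$.
\item If $\|H\|_1\le1$, then
\[
\bc^\top\Sigma\bc\le V^*(H,\bc)\le(17+72\log L)\,\bc^\top\Sigma\bc.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Complete proofs are in Appendices~\ref{app:a}--\ref{app:c}.

\emph{Step 1: Tangent lines.} We bound $\E[e^f\mid X_{1:k}]$ by a constant times $e^{Z_k}(1+F_k-Z_k)$, where $Z_k$ is an auxiliary Lipschitz function. Once $Z_k$ is replaced by a predictable $Z_{k-1}$, the expression is affine in $F_k$, so averaging over $X_k$ costs nothing. The price of that replacement gives (a).

\emph{Step 2: Random interventions.} Choosing the tokens in $B$ adversarially raises the expected score by at most $\cp(B)$. We compare the exponentially tilted law with a Poisson family of such interventions, whose intensities follow the log-likelihood ratio. All sets are handled in one pass through time, which gives (b).

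\emph{Step 3: Level sets.} The set $\{k:w_k\le r\Gamma_{kl}\}$ has capacity at most $r$. By \eqref{eq:m}, these sets form a fractional cover in which each dyadic scale of $r/w_l$ costs $\mathcal O(\bc^\top\Sigma\bc)$. Only $\mathcal O(\log L)$ scales are needed. A voter model gives the lower bound in (c).
\end{proof}

Several ingredients have precedents. The expression in Step 1 has the form of an Az\'ema--Yor martingale \cite{ay}. Fractional covers were used for sums by Janson \cite{janson}, and for Lipschitz functions under product measures by Schneider and Solecki \cite{ss}. Part (b) is a counterpart of the latter result for dependent sequences, with a different proof. The lower bound rests on the classical duality between voter models and coalescing walks \cite{liggett}.

For stationary memory, part (c) identifies the factor that should replace $(1-\alpha)^{-2}$ in \cite[Corollary 3.2]{li}, in \cite[Theorem 3.1]{cgt}, and in the finite-alphabet case of \cite{ad}.

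\begin{corollary}[Stationary Memory]\label{cor:stat}
Let $H_{ij}=\varphi_{j-i}$ for $i<j$, with $\alpha=\sum_{n\ge1}\varphi_n<1$. Put $u_0=1$, $u_n=\sum_{i=1}^n\varphi_iu_{n-i}$, and
\[
K=\frac{1}{(1-\alpha)^2\sum_{n\ge0}u_n^2}.
\]
Then $V^*(H,\bc)\le\bigl(17+72\log\frac1{1-\alpha}\bigr)K\|\bc\|_2^2$, and $\liminf_{N\to\infty}V^*(H,\mathbf 1_N)/N\ge K$.
\end{corollary}

\begin{proof}
Run the walks on $\mathbb Z$, and let $\bar\Sigma_{ij}$ be their meeting probability. Decomposing at the first meeting gives
\[
\sum_{k\le\min(i,j)}u_{i-k}u_{j-k}=\bar\Sigma_{ij}\sum_{n\ge0}u_n^2.
\]
Since $\sum_nu_n=(1-\alpha)^{-1}$, every row of $\bar\Sigma$ sums to $K$. The entry $\Sigma_{ij}$ is the probability of meeting at a positive position. Hence $\Sigma\le\bar\Sigma$ entrywise, and $\bc^\top\Sigma\bc\le K\|\bc\|_2^2$ by Schur's test. By monotone convergence, the $i$th row sum of $\Sigma$ tends to $K$ as $i$ and $N-i$ tend to infinity. Now apply Theorem~\ref{thm:main}(c).
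\end{proof}

The tangent argument also applies to mixing coefficients. For $k<j$, let $\eta_{kj}$ be the largest total variation distance between the laws of $X_{j:N}$ generated from two prefixes in $\A^k$.

\begin{theorem}[Linear Dependence on Mixing]\label{thm:mix}
Assume Condition~\ref{cond}. Let $T_k\ge0$ satisfy $F_k(x)-F_k(y)\le T_k+d_{\bc}(x,y)$ for all $k\in[N]$ and $x,y\in\A^k$. Then
\[
\sum_{k=1}^Nc_k(c_k+2T_k)
\]
is a variance proxy. Both $T_k=\sum_{j>k}\eta_{kj}c_j$ and $T_k=\sum_{j>k}h_{[k]}(j)c_j$ are admissible.
\end{theorem}

The proof is in Appendix~\ref{app:a}. From the same information, the Azuma--Hoeffding inequality gives $\sum_k(c_k+T_k)^2$. The theorem removes all the terms $T_k^2$.

\section{Theoretical Comparisons and Optimality}
\label{sec:comparison}

\subsection{The Exact Constant for Markov Chains}

Consider a Markov chain, possibly inhomogeneous, with any initial law. Suppose its transition from step $k$ to step $k+1$ has Dobrushin coefficient at most $\alpha_k\in[0,1]$. Then Condition~\ref{cond} holds with $H_{k,k+1}=\alpha_k$ and all other entries zero.

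\begin{proposition}[Optimal Bound for Markov Chains]\label{prop:markov}
For this $H$ and every $\bc$,
\[
V^*(H,\bc)=\sum_ic_i^2+2\sum_{i<j}c_ic_j\,\alpha_i\cdots\alpha_{j-1}.
\]
If $\alpha_k\le\alpha<1$ for all $k$, then
\begin{equation}\label{eq:markov}
\PP\bigl(|f(\bX)-\E f(\bX)|\ge t\bigr)\le2\exp\Bigl(-\frac{1-\alpha}{1+\alpha}\cdot\frac{2t^2}{\|\bc\|_2^2}\Bigr),
\end{equation}
and $(1-\alpha)/(1+\alpha)$ cannot be replaced by a larger constant independent of $N$.
\end{proposition}

\begin{proof}
Here $s_kw_k=w_k-c_k=\sum_{j>k}c_j\alpha_k\cdots\alpha_{j-1}$. Therefore
\[
(1-s_k^2)w_k^2=c_k^2+2c_k\sum_{j>k}c_j\alpha_k\cdots\alpha_{j-1}.
\]
Also $\Sigma_{ij}=\alpha_i\cdots\alpha_{j-1}$ for $i<j$. So the upper bound of Theorem~\ref{thm:main}(a) equals the lower bound of Theorem~\ref{thm:main}(c). The row sums of $(\alpha^{|i-j|})$ are at most $(1+\alpha)/(1-\alpha)$, which gives \eqref{eq:markov}.

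For the last claim, take the stationary symmetric chain on $\{\pm1\}$ with correlation $\alpha$, and $f=\frac12\sum_iX_i$. Then $N^{-1/2}f$ converges in law to a centered Gaussian with variance $\frac{1+\alpha}{4(1-\alpha)}$. The tails of this limit exclude any larger constant.
\end{proof}

\begin{remark}[Comparison with Earlier Bounds]\leavevmode
\begin{enumerate}[leftmargin=*]
\item \emph{One-step contraction.} The factor $(1-\alpha)^{-2}$ of \cite{marton} is described as optimal in \cite{li}. Inequality \eqref{eq:markov} multiplies it by $1-\alpha^2$.
\item \emph{Mixing times.} Let $\bar d(n)$ be the Dobrushin coefficient of $n$ steps of a homogeneous chain. Then $\eta_{kj}\le\bar d(j-k)$, and Theorem~\ref{thm:mix} gives the proxy
\[
\Bigl(1+2\sum_{n\ge1}\bar d(n)\Bigr)\|\bc\|_2^2.
\]
The factor in \cite[Corollary 23.2.4]{dmps} is $(1+\sum_{n\ge1}\bar d(n))^2$. The factor in \cite[Corollary 2.11]{paulin} is $\inf_{\epsilon}\tau(\epsilon)\bigl(\frac{2-\epsilon}{1-\epsilon}\bigr)^2$, where $\tau(\epsilon)=\min\{n\ge1:\bar d(n)\le\epsilon\}$. Submultiplicativity gives $\bar d(n)\le\epsilon^{\lfloor n/\tau(\epsilon)\rfloor}$, so our factor is at most $2\tau(\epsilon)/(1-\epsilon)-1$. Since $(2-\epsilon)^2\ge4(1-\epsilon)$, it is less than half of Paulin's factor for every uniformly ergodic chain.
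\item \emph{Additive targets.} For sums along a stationary chain, the factor $(1+\lambda)/(1-\lambda)$ is known, with $\lambda$ the $L^2$ contraction coefficient \cite{lp,fjs}. Also for sums, and with larger constants, Rio \cite[Chapter 2]{rio17} obtains linear dependence on uniform mixing coefficients, and Zanetti \cite{zanetti} obtains the order $(1-\alpha)^{-1}$ for inhomogeneous chains. Those results do not cover general functions with bounded differences.
\end{enumerate}
\end{remark}

\subsection{Causal Trees Within a Factor of Two}

Suppose that each $p_j$ depends only on the token at a parent position $\pi(j)<j$, or on no token if $j$ is a root. Let $H$ be supported on the entries $H_{\pi(j),j}\le1$. Then $\Sigma_{ij}$ is the product of these entries along the path joining $i$ and $j$, and is zero if there is no such path.

\begin{proposition}[Causal Trees]\label{prop:tree}
For every such forest and every $\bc$,
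\[
\bc^\top\Sigma\bc\le V^*(H,\bc)\le2\,\bc^\top\Sigma\bc.
\]
\end{proposition}

\begin{proof}
Let $\rho_k=\max_jH_{kj}w_j\le w_k$. The tokens can be generated in any order that puts parents before children, without changing their law. Use a depth-first order in which each vertex $k$ with children is followed immediately by a child attaining $\rho_k$. Theorem~\ref{thm:main}(a) gives $V^*\le\sum_k(w_k^2-\rho_k^2)$.

Two walks that both visit $k$ have met earlier exactly when they arrive from the same child. Hence
\[
m_k=w_k^2-\sum_j(H_{kj}w_j)^2\ge w_k(w_k-\rho_k)\ge\tfrac12(w_k^2-\rho_k^2).
\]
Sum over $k$ and use \eqref{eq:m}. The lower bound is Theorem~\ref{thm:main}(c).
\end{proof}

For $\bc=\mathbf 1_N$ and a common edge coefficient $\alpha$, Shriver \cite{shriver} proved the bound \eqref{eq:li} and a lower bound from the Ising model. His two bounds differ by a factor of order $(1-\alpha^2)^{-1}$. Proposition~\ref{prop:tree} reduces that gap to two. It also needs no restriction on degrees, unlike \cite[Section 4.2]{li}.

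\section{Application to Autoregressive Models}
\label{sec:llm}

Take $\A$ to be the vocabulary, $p_j$ the next-token distribution and $f$ the reward. The influence bounds below are assumptions on the model. We do not claim that any particular trained model satisfies them.

\subsection{Sliding Windows and Raster Generation}

\begin{proposition}[Finite Context]\label{prop:window}
Let $\alpha<1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\|H\|_1\le\alpha$ and $H_{ij}=0$ for $j-i>M$, then $V^*(H,\bc)\le\bigl(1+\frac{2M\alpha}{1-\alpha}\bigr)\|\bc\|_2^2$.
\item If $M\ge2$, $H_{ij}=\alpha/2$ for $j-i\in\{1,M\}$, and $H_{ij}=0$ otherwise, then
\[
V^*(H,\bc)\le\Bigl(17+72\log\frac1{1-\alpha}\Bigr)\frac{\sqrt{1+\alpha}}{(1-\alpha)^{3/2}}\,\|\bc\|_2^2.
\]
The exponent $3/2$ is the best possible in a bound that is uniform in $M$ and $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
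(i) The walk from $j>k$ needs at least $\lceil(j-k)/M\rceil$ jumps to reach $[k]$. So $h_{[k]}(j)\le\alpha^{\lceil(j-k)/M\rceil}$. Apply Theorem~\ref{thm:mix} and Schur's test.

(ii) In Corollary~\ref{cor:stat}, $\sum_nu_n^2$ is the expected number of common positions of two walks with the same starting point. Meetings after equal numbers of jumps contribute
\[
\sum_{r\ge0}\alpha^{2r}\binom{2r}{r}4^{-r}=(1-\alpha^2)^{-1/2}.
\]
Any other meeting requires one walk to make at least $M$ jumps, so the remaining contribution tends to zero as $M\to\infty$. Hence $K\le\sqrt{1+\alpha}\,(1-\alpha)^{-3/2}$, with equality in the limit. Both claims follow from Corollary~\ref{cor:stat}.
\end{proof}

Case (ii) models an array generated row by row, where each token depends on its predecessor and on the token above it. For $\bc=\mathbf 1_N$, the proxy \eqref{eq:li} is asymptotic to $N(1-\alpha)^{-2}$. Blocking by the mixing time gives a bound that grows with the row length $M$.

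\subsection{Sparse Terminal Targets}

For $\bc=(0,\dots,0,c_N)^\top$ with $c_N>0$, recursion \eqref{eq:s} gives $s_N=0$ and $s_k=1$ for $k<N$. Theorem~\ref{thm:main}(a) then returns $c_N^2$ for every $H$. This is the value given by Hoeffding's lemma, since $f$ has range at most $c_N$. The proxy $c_N^2(1-\alpha)^{-2}$ of \cite[Section 5.2]{li} is larger because of repeated counting.

\section{Conclusion and Future Work}

We have determined $V^*(H,\bc)$ exactly for chains, within a factor of two for forests, and within a factor $17+72\log L$ whenever $\|H\|_1\le1$. The constants in the last bound are not optimized, so it improves on Theorem~\ref{thm:main}(a) only when $L$ is large. Two questions remain open.
\begin{enumerate}[leftmargin=*]
\item \textbf{The logarithm.} We do not know whether $V^*(H,\bc)\le C\,\bc^\top\Sigma\bc$ holds with an absolute constant $C$.
\item \textbf{Strong influence.} Parts (a) and (b) of Theorem~\ref{thm:main} hold when $\|H\|_1>1$, but we have no general matching lower bound in that regime.
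\end{enumerate}

\begin{thebibliography}{99}
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
\bibitem{samson} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 2000.
\bibitem{rio00} E. Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris} 330, 2000.
\bibitem{cckr} J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137, 2007.
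\bibitem{kram} L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. \emph{Ann. Probab.} 36, 2008.
\bibitem{paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015. Numbering as in arXiv:1212.2015.
\bibitem{krag} A. Kontorovich and M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721.
\bibitem{li} P.-S. Li. Matrix-decoupled concentration for autoregressive sequences: dimension-free guarantees for sparse long-context rewards. arXiv:2605.06017, 2026.
\bibitem{cgt} J.-R. Chazottes, S. Gallo and D. Y. Takahashi. Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.
\bibitem{ad} P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.
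\bibitem{ay} J. Az\'ema and M. Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{ss} F. M. Schneider and S. Solecki. Concentration of measure, classification of submeasures, and dynamics of $L_0$. arXiv:1907.12686.
\bibitem{liggett} T. M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{dmps} R. Douc, E. Moulines, P. Priouret and P. Soulier. \emph{Markov Chains}. Springer, 2018.
\bibitem{lp} C. A. Le\'on and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem{fjs} J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22, 2021.
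\bibitem{rio17} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{zanetti} L. Zanetti. Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445, 2026.
\bibitem{shriver} C. Shriver. Concentration of broadcast models on trees. arXiv:1908.08121.
\bibitem{page} E. S. Page. Continuous inspection schemes. \emph{Biometrika} 41, 1954.
\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{thm:main}(a) and Theorem \ref{thm:mix}}
\label{app:a}

Let $\psi(z)=e^z(1-z)$. Then $\psi\le1=\psi(0)$ and $\psi'(z)=-ze^z$. The following inequality takes the place of Hoeffding's lemma.

\begin{lemma}[Moving the Point of Tangency]\label{lem:tangent}
Let $W\ge0$, $s\in[0,1]$, $z\in\R$ and $|\xi|\le(1-s^2)W/2$. Then
\[
\psi(z)\le e^{(1-s^2)W^2/8}\,\psi\Bigl(sz+\xi-\frac{(1-s^3)W^2}{12}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\xi=v(1-s^2)W$ with $|v|\le\frac12$. By continuity at fixed $(z,v)$, we may assume $\rho:=sW>0$. For $\omega\in[\rho,W]$, define $\zeta(\omega)$ by
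\[
\omega\,\zeta(\omega)=\rho z+v(\omega^2-\rho^2)-\frac{\omega^3-\rho^3}{12}.
\]
Then $\zeta(\rho)=z$, and $\zeta(W)$ is the argument of $\psi$ on the right side of the claim. Moreover $\zeta'=2v-\omega/4-\zeta/\omega$. Therefore
\[
\frac{d}{d\omega}\Bigl[e^{\omega^2/8}\psi(\zeta)\Bigr]
=e^{\omega^2/8+\zeta}\Bigl[\frac\omega4(1-\zeta)-\zeta\zeta'\Bigr]
=e^{\omega^2/8+\zeta}\Bigl[\frac\omega4+\frac{\zeta^2}{\omega}-2v\zeta\Bigr].
\]
This is nonnegative, because $\omega/4+\zeta^2/\omega\ge|\zeta|$. Compare the values at $\rho$ and $W$.
\end{proof}

\begin{lemma}[Tangent Recursion]\label{lem:rec}
For $k\in[N]$, let $W_k\ge0$, $s_k\in[0,1]$, and let $a^{(k)},b^{(k)}$ be nonnegative vectors. Suppose that
\[
F_k(x)-F_k(y)\le W_k+d_{b^{(k)}}(x_{1:k-1},y_{1:k-1})\qquad(x,y\in\A^k),
\]
and that
\begin{equation}\label{eq:arec}
a^{(N)}=\bc,\qquad a^{(k)}_k=(1-s_k)W_k,\qquad a^{(k-1)}_i=s_ka^{(k)}_i+(1-s_k)b^{(k)}_i\quad(i<k).
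\end{equation}
Then $\sum_k(1-s_k^2)W_k^2$ is a variance proxy.
\end{lemma}

\begin{proof}
Replacing $f$ by $\theta f$ multiplies $\bc,W_k,a^{(k)},b^{(k)}$ by $|\theta|$. So it suffices to treat $\theta=1$.

We construct $a^{(k)}$-Lipschitz functions $Z_k$ on $\A^k$, starting from $Z_N=f$. Given $Z_k$, abbreviate $s=s_k$, $W=W_k$ and $d=d_{a^{(k-1)}}$, with $d=0$ if $k=1$. Put $G=sZ_k+(1-s)F_k$. Since $s(1-s)W+(1-s)W=(1-s^2)W$, the hypotheses give
\[
G(x)-G(y)\le(1-s^2)W+d(x_{1:k-1},y_{1:k-1}).
\]
For $x'\in\A^{k-1}$, let $g(x')=\min_{y\in\A^k}\{G(y)+d(x',y_{1:k-1})\}$. This function is $a^{(k-1)}$-Lipschitz, and
\[
G(x)-(1-s^2)W\le g(x_{1:k-1})\le G(x).
\]
Define $Z_{k-1}=g+(1-s^2)W/2-(1-s^3)W^2/12$. Then, pointwise on $\A^k$,
\[
Z_{k-1}-F_k=s(Z_k-F_k)+\xi-\frac{(1-s^3)W^2}{12}\qquad\text{with }|\xi|\le\frac{(1-s^2)W}{2}.
\]
Let $\Phi_k=e^{F_k}\psi(Z_k-F_k)=e^{Z_k}(1+F_k-Z_k)$. Lemma~\ref{lem:tangent} gives
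\[
\Phi_k\le e^{(1-s^2)W^2/8}\,e^{Z_{k-1}}(1+F_k-Z_{k-1}).
\]
The right side depends on $x_k$ only through $F_k$, and is affine in $F_k$. Averaging over $x_k$ therefore gives $\E\Phi_k\le e^{(1-s^2)W^2/8}\,\E\Phi_{k-1}$. Iterate, and use $\Phi_N=e^f$ and $\Phi_0\le e^{F_0}=e^{\E f}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $i\le k$, and with $s_l$ from \eqref{eq:s}, set
\[
b^{(k)}_i=c_i+\sum_{j>k}H_{ij}w_j,\qquad
a^{(k)}_i=c_i+\sum_{j>k}H_{ij}w_j\Bigl(1-\prod_{k<l<j}s_l\Bigr).
\]
We claim that $F_k$ is $b^{(k)}$-Lipschitz. This holds for $k=N$. Suppose it holds for $k$. Since $b_k^{(k)}=w_k$, for $x,x'\in\A^{k-1}$ we have
\begin{align*}
F_{k-1}(x)-F_{k-1}(x')
&=\sum_yp_k(y\mid x)\bigl[F_k(x,y)-F_k(x',y)\bigr]+\sum_y\bigl[p_k(y\mid x)-p_k(y\mid x')\bigr]F_k(x',y)\\
&\le\sum_{i<k}\bigl(b_i^{(k)}+H_{ik}w_k\bigr)\mathbf 1_{\{x_i\ne x_i'\}}=d_{b^{(k-1)}}(x,x').
\end{align*}
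This proves the claim, so the first hypothesis of Lemma~\ref{lem:rec} holds with $W_k=w_k$.

Clearly $a^{(N)}=\bc$, and \eqref{eq:s} gives $a^{(k)}_k=(1-s_k)w_k$. Finally, for $i<k$,
\[
s_ka_i^{(k)}+(1-s_k)b_i^{(k)}=c_i+\sum_{j>k}H_{ij}w_j\Bigl(1-\prod_{k\le l<j}s_l\Bigr)=a_i^{(k-1)},
\]
because the term $j=k$ in $a_i^{(k-1)}$ vanishes. Lemma~\ref{lem:rec} gives the first inequality in (a). The second follows from $s_kw_k\ge H_{k,k+1}w_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Apply Lemma~\ref{lem:rec} with $a^{(k)}=b^{(k)}=(c_1,\dots,c_k)$, $W_k=c_k+T_k$ and $s_k=T_k/W_k$, taking $s_k=1$ if $W_k=0$. Then $(1-s_k^2)W_k^2=c_k(c_k+2T_k)$.

For the first choice of $T_k$ we use a standard decomposition by partial minima (compare \cite[Section 23.2]{dmps}). Fix $x,y\in\A^k$, and let $\E_x,\E_y$ denote expectations over the continuations of these prefixes. Then
\[
F_k(x)-F_k(y)\le d_{\bc}(x,y)+(\E_x-\E_y)f(y,\cdot).
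\]
For $k<j\le N+1$, let $g_j(z_{j:N})=\min_{z_{k+1:j-1}}f(y,z_{k+1:N})$. Then $g_{k+1}=f(y,\cdot)$ and $g_{N+1}$ is constant. Each difference $g_j-g_{j+1}$ is a function of $z_{j:N}$ with values in $[0,c_j]$. Telescoping gives $(\E_x-\E_y)f(y,\cdot)\le\sum_{j>k}\eta_{kj}c_j$.

The second choice of $T_k$ is the case $S=\emptyset$, $B=[k]$ of Lemma~\ref{lem:control} below.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}
\label{app:b}

For $S\subseteq[N]$, define $U_N^S=f$ and, for $x\in\A^{k-1}$,
\[
U^S_{k-1}(x)=\begin{cases}\max_yU^S_k(x,y),&k\in S,\\[2pt] \sum_yp_k(y\mid x)\,U^S_k(x,y),&k\notin S.\end{cases}
\]
This is the best expected score for an adversary who chooses the remaining tokens in $S$ as they come. If $S\subseteq[k]$, then $U_k^S=F_k$.

\begin{lemma}[Effect of an Intervention]\label{lem:control}
Let $S,B\subseteq[N]$ and $0\le k\le N$. If $x,x'\in\A^k$ agree outside $B$, then
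\[
U_k^{S\cup B}(x)-U_k^S(x')\le d_{\bc}(x,x')+\sum_{j>k}c_jh_B(j)\le\cp(B).
\]
\end{lemma}

\begin{proof}
Extend $x$ and $x'$ to random sequences $Y$ and $Y'$, one position $j>k$ at a time.
\begin{itemize}[leftmargin=*]
\item If $j\in S$, let $Y_j$ maximize $U_j^{S\cup B}(Y_{1:j-1},\cdot)$ and put $Y'_j=Y_j$.
\item If $j\in B\setminus S$, choose $Y_j$ in the same way and draw $Y_j'$ from $p_j(\cdot\mid Y'_{1:j-1})$.
\item Otherwise, draw $(Y_j,Y_j')$ from a maximal coupling of $p_j(\cdot\mid Y_{1:j-1})$ and $p_j(\cdot\mid Y'_{1:j-1})$.
\end{itemize}
For $j\ge k$, the process $U_j^{S\cup B}(Y_{1:j})$ is a martingale and $U_j^S(Y'_{1:j})$ is a supermartingale. So $\E f(Y)=U_k^{S\cup B}(x)$ and $\E f(Y')\le U_k^S(x')$.

Let $v_j=\PP(Y_j\ne Y_j')$. The bound $v_j\le h_B(j)$ is immediate for $j\le k$ and for $j\in S\cup B$. For the other $j$ it follows by induction, since Condition~\ref{cond} gives $v_j\le\min\{1,\sum_{i<j}H_{ij}v_i\}$. Now use $\E[f(Y)-f(Y')]\le\sum_jc_jv_j$.
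\end{proof}

\textbf{Notation.} Let $(\lambda_B)$ attain the minimum in \eqref{eq:C}. We may assume
\begin{equation}\label{eq:partition}
\sum_{B\ni k}\lambda_B=1\qquad\text{for every }k.
\end{equation}
To arrange this, keep each element $k$ of each set with probability $1/\sum_{B\ni k}\lambda_B$, and distribute the weight of the set over the resulting subsets. Capacities do not increase.

Fix $\theta>0$ and let $\QQ$ have density $e^{\theta f}/\E e^{\theta f}$ with respect to $\PP$. Let $q_k$ be its conditional distributions, and put
\[
\ell_k=\log\frac{q_k(X_k\mid X_{1:k-1})}{p_k(X_k\mid X_{1:k-1})},\qquad D_k=\E_\QQ\ell_k\ge0.
\]
The two laws have the same support, so $\E_\QQ[e^{-\ell_k}\mid X_{1:k-1}]=1$. Since $\sum_k\ell_k=\theta f-\log\E e^{\theta f}$, we have
\begin{equation}\label{eq:gibbs}
\log\E e^{\theta(f-\E f)}=\theta(\E_\QQ f-\E f)-\sum_kD_k.
\end{equation}

Fix a set $R\subseteq[N]$, which will be randomized at the end. Attach to each $B$ a level $\nu_B$, given by Page's cumulative sum recursion \cite{page}:
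\[
\nu_B(0)=0,\qquad
\nu_B(k)=\begin{cases}(\nu_B(k-1)+\ell_k)_+,&k\in B\setminus R,\\ \nu_B(k-1),&\text{otherwise.}\end{cases}
\]
For a vector of levels $\nu$, let $n=(n_B)$ be independent Poisson variables with means $\lambda_B\nu_B$. Set
\[
S(n)=R\cup\bigcup_{B:\,n_B>0}B,\qquad
\Psi_k(x,\nu)=\E_n\Bigl[U_k^{S(n)}(x)-\sum_Bn_B\cp(B)\Bigr].
\]

\begin{lemma}[Poisson Comparison]\label{lem:poisson}
The process $\Psi_k(X_{1:k},\nu(k))$ is a supermartingale under $\QQ$.
\end{lemma}

\begin{proof}
Fix $k$ and a history $X_{1:k-1}=x$ of positive probability. If $k\in R$, the levels do not change and $U_k^{S(n)}(x,y)\le U_{k-1}^{S(n)}(x)$ for all $n$ and $y$. So assume $k\notin R$. Write $\nu=\nu(k-1)$, and write $p(y),q(y),\ell(y)$ for the two kernels and their log-ratio at this history.

\emph{Step 1: Reduction to the sets containing $k$.} The counts $n_B$ with $k\notin B$ have the same law before and after step $k$. Condition on them, and drop their terms $n_B\cp(B)$ from both sides. Let $S_0$ be the union of $R$ and those among these sets that have a positive count. Then $k\notin S_0$. From now on $n=(n_B)_{B\ni k}$, and $S(n)$ is the union of $S_0$ and the sets with $n_B>0$.

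Put $\underline U=\min_yU_k^{S_0}(x,y)$ and $\delta(y)=U_k^{S_0}(x,y)-\underline U\ge0$. Define
\[
g(0)=-\underline U,\qquad g(n)=\sum_{B\ni k}n_B\cp(B)-U_{k-1}^{S(n)}(x)\quad(n\ne0).
\]
Let $e_B$ be the unit vector at $B$. We claim that $g(n+e_B)\ge g(n)$. For $n\neq0$, this is Lemma~\ref{lem:control} at time $k-1$. For $n=0$, it says that
\[
\max_yU_k^{S_0\cup B}(x,y)-\min_yU_k^{S_0}(x,y)\le\cp(B),
\]
which is Lemma~\ref{lem:control} at time $k$, because $k\in B$.

For $r\in\R$, let $\E_r$ be the expectation under which the $n_B$ are independent Poisson variables with means $\lambda_B(\nu_B+r)_+$. Let $\mu(r)$ be the sum of these means, and let $\phi(r)=\E_rg(n)$. The value of the process before step $k$ equals
\[
-\phi(0)+e^{-\mu(0)}\sum_yp(y)\delta(y).
\]
If $n\ne0$, then $k\in S(n)$ and $U_k^{S(n)}(x,y)\le U_{k-1}^{S(n)}(x)$. So the value after observing $X_k=y$ is at most
\[
-\phi(\ell(y))+e^{-\mu(\ell(y))}\delta(y).
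\]
By \eqref{eq:partition}, $\mu(r)\ge\mu(0)+r$. Hence $q(y)e^{-\mu(\ell(y))}\le p(y)e^{-\mu(0)}$. It remains to prove
\begin{equation}\label{eq:phi}
\sum_yq(y)\phi(\ell(y))\ge\phi(0).
\end{equation}

\emph{Step 2: Proof of \eqref{eq:phi}.} Consider the difference operator
\[
\nabla_rG(n)=\sum_{B\ni k:\ \nu_B+r\ge0}\lambda_B\bigl[G(n+e_B)-G(n)\bigr].
\]
We have $\nabla_rg\ge0$ by Step 1. By \eqref{eq:partition}, we also have $\nabla_rG\ge-G$ whenever $G\ge0$.

Since $g$ grows at most linearly, $\phi$ is continuous, and smooth away from the finitely many points $-\nu_B$. Its right derivative is $\phi'(r)=\E_r\nabla_rg$. Between the exceptional points,
\[
\phi''(r)=\E_r\nabla_r\nabla_rg\ge-\E_r\nabla_rg=-\phi'(r).
\]
At each exceptional point, nonnegative terms are added to $\nabla_rg$, so $\phi'$ can only jump upwards. Thus $e^r\phi'(r)$ is nondecreasing on $\R$. Integrating from $0$ to $r$ gives, for either sign of $r$,
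\[
\phi(r)\ge\phi(0)+\phi'(0)(1-e^{-r}).
\]
Substitute $r=\ell(y)$ and average with $\sum_yq(y)e^{-\ell(y)}=1$ to obtain \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Comparing times $0$ and $N$ in Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:compare}
\E_\QQ f\le U_0^R+\sum_B\lambda_B\cp(B)\,\E_\QQ\nu_B(N).
\end{equation}
Let $\chi(r)=r-1+e^{-r}\ge0$. Then $\chi(r_+)\le\chi(r)$ and, for every real $r$,
\[
\E_\QQ[\chi(r+\ell_k)\mid X_{1:k-1}]=\chi(r)+\E_\QQ[\ell_k\mid X_{1:k-1}].
\]
Consequently $\E_\QQ\chi(\nu_B(N))\le\sum_{k\in B\setminus R}D_k$. For $r\ge0$, comparing derivatives shows that $(1-e^{-r})^2\le2\chi(r)$. So for $r,\kappa\ge0$,
\[
\kappa r=\kappa\chi(r)+\kappa(1-e^{-r})\le\Bigl(\kappa+\frac1\theta\Bigr)\chi(r)+\frac{\theta\kappa^2}{2}.
\]
Use this in \eqref{eq:compare} with $\kappa=\cp(B)$. With $\beta_k=\sum_{B\ni k}\lambda_B\cp(B)$, we get
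\[
\E_\QQ f\le U_0^R+\frac{\theta\,\CC}2+\sum_{k\notin R}\Bigl(\beta_k+\frac1\theta\Bigr)D_k.
\]

This holds for every $R$. Now let $R$ be the union of a random family that contains each $B$ independently with probability $1-e^{-\theta\lambda_B\cp(B)}\le\theta\lambda_B\cp(B)$. Applying Lemma~\ref{lem:control} to one set at a time shows that the average of $U_0^R$ is at most $\E f+\theta\,\CC$. The event $k\notin R$ has probability $e^{-\theta\beta_k}$, and $(1+\theta\beta_k)e^{-\theta\beta_k}\le1$. Averaging over $R$ therefore gives
\[
\E_\QQ f-\E f\le\frac{3\theta\,\CC}2+\frac1\theta\sum_kD_k.
\]
By \eqref{eq:gibbs}, $\log\E e^{\theta(f-\E f)}\le\theta^2(12\,\CC)/8$. For $\theta<0$, apply the result to $-f$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(c)}
\label{app:c}

Throughout this appendix, $\|H\|_1\le1$ and $\sigma^2=\bc^\top\Sigma\bc$.

\begin{proof}[Proof of the lower bound]
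Take $\A=\{\pm1\}$ and
\[
p_j(y\mid x)=\frac12\Bigl(1+y\sum_{i<j}H_{ij}x_i\Bigr),\qquad f(x)=\frac12\sum_jc_jx_j.
\]
Condition~\ref{cond} holds, and $\E[X_j\mid X_{1:j-1}]=\sum_{i<j}H_{ij}X_i$. Hence $\E X_j=0$, and the matrix $(\E X_iX_j)$ satisfies \eqref{eq:Sigma}, so it equals $\Sigma$. Therefore $V^*\ge4\operatorname{Var}f(\bX)=\sigma^2$.
\end{proof}

\begin{lemma}[Two Estimates for the Backward Walk]\label{lem:walk}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For $l\in[N]$ and $r>0$, the set $B_{l,r}=\{k:w_k\le r\Gamma_{kl}\}$ has capacity at most $r$.
\item For every $k$, we have $\sum_lw_l\Gamma_{kl}^2\le2Lw_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $B=B_{l,r}$. For $k\in B$, let $\operatorname{esc}(k)$ be the probability that the walk from $k$ visits no further point of $B$. Decomposing at the last visit to $B$ gives $h_B(j)=\sum_{k\in B}\Gamma_{kj}\operatorname{esc}(k)$. Hence
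\[
\cp(B)=\sum_{k\in B}w_k\operatorname{esc}(k)\le r\sum_{k\in B}\Gamma_{kl}\operatorname{esc}(k)=r\,h_B(l)\le r.
\]

(ii) For $0<v\le1$, let $E_v=\{l:\Gamma_{kl}\ge v\}$. We apply the strong Markov property at the first visit to $E_v$. From that time on, the walk visits at most $L$ positions on average, so $\sum_{l\in E_v}w_l\le L\cp(E_v)$. It also visits $k$ with probability at least $v$, so $v\cp(E_v)\le w_k$. Therefore
\[
\sum_lw_l\Gamma_{kl}^2=\int_0^12v\sum_{l\in E_v}w_l\,dv\le2Lw_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
We construct a fractional cover. Positions with $w_k=0$ are covered by singletons at no cost. Below, $k$ ranges over the positions with $w_k>0$, and $l$ over those with $m_l>0$. By \eqref{eq:m}, $m_l\le w_l^2$, so $w_l>0$.

For each $l$ and each $r\in[w_l,L^3w_l]$, give $B_{l,r}$ the weight $2m_lr^{-3}\,dr$. By Lemma~\ref{lem:walk}(i), these sets cost at most
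\[
\sum_lm_l\int_{w_l}^{L^3w_l}\frac{2\,dr}{r}=6\sigma^2\log L.
\]
A walk that visits $l$ goes on to visit $k$ with probability $\Gamma_{kl}$, so $w_k\ge\Gamma_{kl}w_l$. Put $\varepsilon_{kl}=w_k/(L^3w_l)$. The total weight of the sets containing $k$ is then
\[
\frac1{w_k^2}\sum_lm_l\bigl(\Gamma_{kl}^2-\varepsilon_{kl}^2\bigr)_+
=1-\frac1{w_k^2}\sum_lm_l\min\{\Gamma_{kl},\varepsilon_{kl}\}^2,
\]
where we used \eqref{eq:m}. Give the missing weight to the singleton $\{k\}$, whose capacity is $w_k$. By the Cauchy--Schwarz inequality, the singletons cost
\[
\sum_{k,l}m_l\min\{\Gamma_{kl},\varepsilon_{kl}\}^2
\le\sum_{k,l}m_l\Gamma_{kl}^{3/2}\varepsilon_{kl}^{1/2}
\le\Bigl(\sum_{k,l}m_l\Gamma_{kl}\Bigr)^{1/2}\Bigl(\sum_{k,l}m_l\Gamma_{kl}^2\varepsilon_{kl}\Bigr)^{1/2}.
\]
The first sum on the right is at most $L\sigma^2$. For the second, use $m_l\le w_l^2$, Lemma~\ref{lem:walk}(ii) and \eqref{eq:gap}:
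\[
\sum_{k,l}m_l\Gamma_{kl}^2\varepsilon_{kl}\le\frac1{L^3}\sum_kw_k\sum_lw_l\Gamma_{kl}^2\le\frac{2\|w\|_2^2}{L^2}\le\frac{2\sigma^2}{L}.
\]
So the singletons cost at most $\sqrt2\,\sigma^2$, and $\CC\le(\sqrt2+6\log L)\sigma^2$. Since $12\sqrt2<17$, part (b) gives $V^*(H,\bc)\le(17+72\log L)\sigma^2$.
\end{proof}

\end{document}
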